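\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{\bf Planar 3-dimensional assignment problems with Monge-like costs:
hardness in rank one and the exact bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The problem $p$-P3AP asks for $p$ pairwise disjoint permutations of
$\{1,\ldots,n\}$ of minimum total cost, where each permutation has its own cost
matrix. For $p=n$ this is the planar 3-dimensional assignment problem P3AP.
When all cost matrices are Monge, \'Custi\'c, Klinz and Woeginger proved that
the problem is NP-hard and that some optimal solution has bandwidth at most
$4p-3$.

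We strengthen both statements. The P3AP and the $p$-P3AP are strongly NP-hard
already for costs $c_{ijk}=-a_ib_jw_k$ with $w_k\in\{0,1,2\}$. This settles the
open cases of Monge arrays and distribution arrays. We refine the bandwidth
bound to a sharp bound on the number of cells of a permutation in every
off-diagonal corner of the table. We also determine the worst-case bandwidth for
all $n$ and $p$: it is $\min\{2n-1,4p-3\}$, except for $(n,p)=(4,2)$. Thus the
bound $4p-3$, conjectured to be tight for infinitely many $p$, is tight for
every $p$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Write $[n]=\{1,\ldots,n\}$, and identify a permutation $\varphi$ of $[n]$ with
the set of cells $(i,\varphi(i))$ of an $n\times n$ table. Let $2\le p\le n$,
and let $C=(c_{ijk})$ be an $n\times n\times p$ array. The matrix obtained by
fixing $k$ is the $k$-th \emph{layer} of $C$. The \emph{$p$-layer planar
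3-dimensional assignment problem} $p$-P3AP is
\[
\min\Big\{\sum_{k=1}^p\sum_{i=1}^n c_{i\varphi_k(i)k}\ :\
\varphi_1,\ldots,\varphi_p \text{ pairwise disjoint permutations of }[n]\Big\}.
\]
For $p=n$ the feasible solutions are the Latin squares of order $n$, and the
problem is called P3AP. It is NP-hard by a result of Frieze~\cite{F83}. We study
it on four classes of cost arrays.

\begin{definition}
A matrix $(m_{ij})$ is \emph{Monge} if $m_{ij}+m_{i'j'}\le m_{ij'}+m_{i'j}$
whenever $i<i'$ and $j<j'$. The array $C$ is
\begin{itemize}
\item a \emph{layered Monge array} if all its layers are Monge;
\item a \emph{Monge array} if fixing any one index gives a Monge matrix;
\item a \emph{distribution array} if
$c_{ijk}=-\sum_{i'\le i}\sum_{j'\le j}\sum_{k'\le k}\pi_{i'j'k'}$ for a
nonnegative array $\pi$, called the \emph{density};
\item a \emph{product array} if $c_{ijk}=-a_ib_jw_k$ for nonnegative
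nondecreasing vectors $a$, $b$, $w$.
\end{itemize}
\end{definition}

Each class contains the next. In particular, a product array has density
$(a_i-a_{i-1})(b_j-b_{j-1})(w_k-w_{k-1})$, where $a_0=b_0=w_0=0$.
\smallskip

{\bf Known results on special cases.}
If all layers are equal, the $p$-P3AP is a minimum cost flow problem.
\'Custi\'c, Klinz and Woeginger~\cite{CKW14} showed that it is NP-hard on
layered Monge arrays, also for $p=n$. They proved that on such arrays some
optimal solution uses only cells with $|i-j|\le 2p-2$, so that its bandwidth is
at most $4p-3$. From this they derived a dynamic program, which takes time
$2^{O(p^2)}n$. They left open the complexity on Monge arrays and on distribution
arrays. They also conjectured that $4p-3$ is tight for infinitely many $p$, and
reported a computer check for the primes up to $31$.

Wei\ss, Knust, Shakhlevich and Waldherr~\cite{WKSW16} obtained a related band
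result for axial assignments in Monge arrays with a bounded number of
incompatible partners per index. In their model the forbidden cells are part of
the input. In the conjecture above, the cells that obstruct one permutation must
themselves belong to an optimal solution.

For the axial 3-dimensional problem with nonnegative costs $a_ib_jw_k$,
maximization is solved by sorting, while minimization is NP-hard; see Burkard,
Rudolf and Woeginger~\cite{BRW96}. Gladkov, Kolesnikov and Zimin~\cite{GKZ19}
solved the continuous analogue of the P3AP with cost $xyz$ and uniform
marginals. Their solution is given by bitwise addition, and they ask whether
other product marginals also admit explicit solutions. We know of no earlier
hardness result for the P3AP with product costs.
\smallskip

{\bf Results and organization of the paper.}
Section~\ref{sec:prel} collects the tools. Section~\ref{sec:hard} contains our
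main result: the P3AP and the $p$-P3AP are strongly NP-hard on product arrays,
the smallest of the four classes. Three different layers suffice for the P3AP
and two for the $p$-P3AP. With one fewer, both problems are polynomially
solvable.

Section~\ref{sec:struct} deals with optimal solutions on layered Monge arrays.
The band of~\cite{CKW14} allows a permutation to map $2p-2$ elements of $[r]$ to
elements outside $[r]$. We reduce this number to $p-1$, as part of a sharp bound
for all off-diagonal corners. We then determine the worst-case bandwidth for all
$n$ and $p$, which proves the conjecture in a stronger form.

In Section~\ref{sec:alg} we adapt the dynamic program to arrays with $t$
different layers. The running time becomes $2^{O(pt\log(1+p/t))}n$.

\section{Preliminaries}\label{sec:prel}

\subsection{Factors and equivalent cost arrays}

A \emph{line} is a row or a column of the $n\times n$ table. A
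\emph{$d$-factor} is a set of cells with exactly $d$ cells in every line. We use
K\H{o}nig's theorem in the following form: every $d$-factor is a disjoint union
of $d$ permutations.

\begin{observation}[\cite{CKW14}]\label{obs:shift}
Adding terms of the form $u_{ik}+v_{jk}$ to $c_{ijk}$ changes the cost of all
feasible solutions by the same constant. For $p=n$ this also holds for terms
that depend only on $(i,j)$.
\end{observation}

One consequence is worth noting. Subtract $\Lambda k(i+j)$ from a layered Monge
array, where $\Lambda=4\max|c_{ijk}|$. The layers stay Monge, and the matrices
obtained by fixing $i$ or $j$ become Monge. So every layered Monge instance is
equivalent to a Monge instance. This simple argument does not reach distribution
arrays, since such shifts leave $\pi_{ijk}$ unchanged for $i,j,k\ge2$.

\subsection{Monge costs and corner counts}

For a permutation $\varphi$ and $r,s\in[n]$ define the \emph{corner count}
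\[
h_\varphi(r,s)=\min\{r,s\}-|\{i\le r:\varphi(i)\le s\}|.
\]
For $r\le s$ it is the number of cells $(i,j)$ of $\varphi$ with $i\le r$ and
$j>s$. For $r\ge s$ it is the number of cells with $i>r$ and $j\le s$. Comparing
corner counts pointwise gives the Bruhat order. The next lemma is a standard
summation by parts, cf.~\cite{BKR96}.

\begin{lemma}\label{lem:parts}
Let $(m_{ij})$ be an $n\times n$ matrix, and put
$\delta_{rs}=m_{r,s+1}+m_{r+1,s}-m_{rs}-m_{r+1,s+1}$. Then every permutation
$\varphi$ satisfies
\[
\sum_{i=1}^n m_{i\varphi(i)}
=\sum_{i=1}^n m_{ii}+\sum_{r,s=1}^{n-1}\delta_{rs}\,h_\varphi(r,s).
\]
\end{lemma}

\begin{proof}
Telescoping gives
$m_{ij}=m_{in}+m_{nj}-m_{nn}-\sum_{r=i}^{n-1}\sum_{s=j}^{n-1}\delta_{rs}$.
Sum this over the cells of $\varphi$ and over the diagonal, and subtract.
\end{proof}

The matrix is Monge exactly when $\delta\ge0$, and every $\delta\ge0$ occurs:
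take $m_{ij}=-\sum_{r<i}\sum_{s<j}\delta_{rs}$. Hence, up to an additive
constant, we may specify the cost of a Monge layer as any nonnegative
combination of corner counts. Layer $k$ of a distribution array has
\begin{equation}\label{eq:density}
\delta_{rs}=\sum_{l\le k}\pi_{r+1,s+1,l}.
\end{equation}

\section{Intractability on product arrays}\label{sec:hard}

We reduce from the following problem.

\begin{quote}
NESTED PROJECTIONS\\
\textbf{Input:} Vectors $R^1,R^2,S^1,S^2\in\{0,\ldots,m\}^m$ with
$\sum_xR^\tau_x=\sum_xS^\tau_x$ for $\tau=1,2$.\\
\textbf{Question:} Are there sets $F_1\subseteq F_2\subseteq[m]^2$ such that
$F_\tau$ has $R^\tau_x$ cells in row $x$ and $S^\tau_x$ cells in column $x$, for
all $x\in[m]$ and $\tau=1,2$?
\end{quote}

D\"urr, Gui\~nez and Matamala~\cite{DGM12} proved that it is NP-hard to decide
whether a rectangular grid can be colored with three colors so that each color
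occurs a prescribed number of times in each row and each column. Let $F_1$ stand
for the first color and $F_2$ for the first two colors, and pad the grid to a
square with empty lines. This shows that NESTED PROJECTIONS is NP-hard.

\begin{theorem}\label{thm:hard}
On product arrays $c_{ijk}=-a_ib_jw_k$ with integer vectors $a,b,w$, the
following problems are strongly NP-hard:
\begin{itemize}
\item[(i)] the P3AP with $w_k\in\{0,1,2\}$;
\item[(ii)] the $p$-P3AP with $w_k\in\{1,2\}$, where $p$ is part of the input;
\item[(iii)] the $p$-P3AP with $w_k\in\{0,1,2\}$ and $p=p(n)$, for any fixed
$\gamma>0$ and any polynomial-time computable function with
$n^\gamma\le p(n)\le n$.
\end{itemize}
Hence these problems are strongly NP-hard on distribution arrays and on Monge
arrays.
\end{theorem}

The idea is to place the entries of $a$ and of $b$ in five distant clusters. The
middle cluster carries the $m\times m$ grid. Small offsets in the two
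neighboring clusters force staircases of cells around the grid, and the steps
encode the projections. The two extreme clusters provide the room to complete
all lines.
\medskip

{\bf The construction.}
Given an instance of NESTED PROJECTIONS, put
\[
d_1=3m^2+m,\qquad d_2=5m^2+m,
\]
and take any $n\ge155m^4$ and any $p$ with $d_2\le p\le n$. Throughout this
section $\tau\in\{1,2\}$, $\varepsilon\in\{-1,1\}$ and $x\in[m]$. Define
\[
f^\tau_x=m\big((\tau+1)m+1-x\big)-S^\tau_x,\qquad g^\tau_x=m(\tau m+x).
\]
Then
\begin{equation}\label{eq:fg}
f^\tau_x+g^\tau_x=d_\tau-S^\tau_x .
\end{equation}
Each row $i$ receives a \emph{type} $\sigma_i\in\{-2,\ldots,2\}$ and an integer
\emph{label} $\alpha_i$ with $|\alpha_i|\le 2m$.
\begin{itemize}
\item There are $m$ rows of type $0$, with labels $1,3,\ldots,2m-1$. The one
with label $2x-1$ is \emph{central row $x$}.
\item There are $3m^2$ rows of type $-1$, with labels in $\{-m,\ldots,m\}$. For
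all $x$ and $\tau$, exactly $f^\tau_x$ of these labels are at least
$x-(\tau-1)m$. Such labels exist because $0\le S^\tau_x\le m$ makes the sequence
\[
3m^2,\ f^2_1,\ldots,f^2_m,\ f^1_1,\ldots,f^1_m,\ 0
\]
nonincreasing.
\item There are $3m^2$ rows of type $1$. Label $0$ is used $m^2+m$ times, and
each of $1,\ldots,2m-1$ is used $m$ times. So exactly $g^\tau_x$ of these labels
are less than $x+(\tau-1)m$.
\item The remaining rows have types $-2$ and $2$, with at least $74m^4$ of each.
Among the rows of type $2\varepsilon$, there are $m$ \emph{inner} rows with
label $0$. The others are \emph{outer} rows with label $2\varepsilon m$.
\end{itemize}
Each column $j$ receives a type $\sigma'_j$ and a label $\beta_j$ by the same
rules, with $R$ in place of $S$. Each type has as many columns as rows.
\emph{Block $(\sigma,\sigma')$} consists of the cells with row type $\sigma$ and
column type $\sigma'$. With $K=20m^2n^2$ we set
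\[
a_i=K\sigma_i+\alpha_i,\qquad b_j=K\sigma'_j+\beta_j,\qquad
w_k=\begin{cases}
0&\text{if } k\le p-d_2,\\
1&\text{if } p-d_2<k\le p-d_1,\\
2&\text{if } k>p-d_1.
\end{cases}
\]
To obtain a product array, add $3K$ to all $a_i$ and $b_j$ and sort the rows and
columns. By Observation~\ref{obs:shift} this changes the objective only by a
known constant, so we work with $a$ and $b$ as displayed.
\medskip

{\bf Reduced costs.}
A line of type $\sigma$ with label $\lambda$ gets the potential
\[
u^\tau(\sigma,\lambda)=\begin{cases}
0&\text{if }\sigma=0,\\
K\big(2\sigma\lambda-2(\tau-1)m\big)&\text{if }|\sigma|=1,\\
2K^2+K\sigma\lambda&\text{if }|\sigma|=2.
\end{cases}
\]
Define
\begin{equation}\label{eq:e}
e^\tau_{ij}=-a_ib_j+\alpha_i\beta_j
+u^\tau(\sigma_i,\alpha_i)+u^\tau(\sigma'_j,\beta_j).
\end{equation}
We call a cell \emph{$\tau$-negative} or \emph{$\tau$-positive} according to the
sign of $e^\tau_{ij}$. Expanding in powers of $K$ gives
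$e^\tau_{ij}=K^2\Gamma(\sigma_i,\sigma'_j)+K\ell^\tau_{ij}$, where
$\ell^\tau_{ij}$ is an integer with $|\ell^\tau_{ij}|\le20m<K$ and
\[
\Gamma=\begin{pmatrix}
0&0&2&4&8\\ 0&-1&0&1&4\\ 2&0&0&0&2\\ 4&1&0&-1&0\\ 8&4&2&0&0
\end{pmatrix},
\]
with rows and columns indexed by $-2,\ldots,2$. A nonzero entry of $\Gamma$
determines the sign on its whole block. On the other blocks, substitution
in~\eqref{eq:e} gives the following.
\begin{itemize}
\item[(a)] On blocks $(0,0)$ and $(2\varepsilon,2\varepsilon)$ we have
$\ell^\tau_{ij}=0$.
\item[(b)] If row $i$ has type $\varepsilon$ and $j$ is central column $x$, then
\[
\ell^\tau_{ij}=\varepsilon(2\alpha_i-2x+1)-2(\tau-1)m .
\]
This is odd and hence nonzero. For $\varepsilon=-1$ it is negative exactly when
$\alpha_i\ge x-(\tau-1)m$. For $\varepsilon=1$ it is negative exactly when
$\alpha_i<x+(\tau-1)m$. In both cases a $1$-negative cell is $2$-negative.
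\item[(c)] On block $(\varepsilon,2\varepsilon)$ we have
$\ell^\tau_{ij}=\varepsilon\beta_j-2(\tau-1)m$. Thus
$(\ell^1_{ij},\ell^2_{ij})$ equals $(0,-2m)$ in inner columns and $(2m,0)$ in
outer columns.
\end{itemize}
The transposed statements hold on blocks $(0,\varepsilon)$ and
$(2\varepsilon,\varepsilon)$.

A \emph{chain} is a pair $A_1\subseteq A_2$ in which $A_\tau$ is a
$d_\tau$-factor. It is \emph{good} if, for both values of $\tau$, the set
$A_\tau$ contains all $\tau$-negative cells and no $\tau$-positive cell.

\begin{lemma}\label{lem:good}
A good chain exists if and only if the instance of NESTED PROJECTIONS has a
solution.
\end{lemma}

\begin{proof}
By (b) and \eqref{eq:fg}, central column $x$ has exactly $d_\tau-S^\tau_x$ cells
that are $\tau$-negative. They lie outside block $(0,0)$, and all other cells of
the column outside this block are $\tau$-positive. The same holds for central
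rows, with $R$ in place of $S$. So the restriction of a good chain to block
$(0,0)$ is a solution.

Conversely, let $F_1\subseteq F_2$ be a solution. We color some cells red and
some green. The red cells will form $A_1$, and all colored cells will form
$A_2$. A line is \emph{complete} if it has $d_1$ red cells and $d_2-d_1=2m^2$
green cells.
\smallskip

\emph{Step 1: lines of type $0$.} In block $(0,0)$ color $F_1$ red and
$F_2\setminus F_1$ green. In blocks $(\varepsilon,0)$, $(0,\varepsilon)$ and
$(\varepsilon,\varepsilon)$ color the $1$-negative cells red and the remaining
$2$-negative cells green. By the count above, all central lines are now
complete.
\smallskip

\emph{Step 2: lines of type $\varepsilon$.} For a row $i$ of type $\varepsilon$,
let $\nu^\tau_i\le m$ be the number of its $\tau$-negative cells in block
$(\varepsilon,0)$. So far the row has $3m^2+\nu^1_i$ red cells and
$\nu^2_i-\nu^1_i$ green cells. Of its $m$ cells in the inner columns of type
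$2\varepsilon$, color $m-\nu^1_i$ red and the other $\nu^1_i$ green. Also color
$2m^2-\nu^2_i$ of its cells in outer columns of type $2\varepsilon$ green. The
row is now complete.

At most $6m^4$ cells in these outer columns are needed in total, so we can use
each outer column at most once. An inner column receives at most $3m^2\le d_1$
red cells. It receives green cells only from rows with $\nu^1_i>0$. By (b) the
number of such rows is $f^1_1\le2m^2$ for $\varepsilon=-1$ and $g^1_m=2m^2$ for
$\varepsilon=1$. Hence no column of type $2\varepsilon$ has too many cells of
either color. Complete the columns of type $\varepsilon$ in the same way.
\smallskip

\emph{Step 3: lines of type $2\varepsilon$.} The numbers of red and of green
cells in block $(\varepsilon,2\varepsilon)$ are determined by the two sums
$\sum_i\nu^\tau_i$. These equal $\sum_xf^\tau_x$ for $\varepsilon=-1$ and
$\sum_xg^\tau_x$ for $\varepsilon=1$. Since $\sum_xS^\tau_x=\sum_xR^\tau_x$,
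block $(2\varepsilon,\varepsilon)$ has the same numbers of red and green cells.
Thus, in each color, the rows of type $2\varepsilon$ lack as many cells in total
as the columns of type $2\varepsilon$.

Consequently there is a bipartite multigraph on these rows and columns, with red
and green edges, in which the degree of each line in each color is the number of
cells it lacks. All total degrees are at most $d_2\le6m^2$. Every outer row
lacks cells of both colors, so each color has at least $73m^4>2d_2^2$ edges.

Choose such a multigraph with as many adjacent pairs as possible. Suppose that
row $i$ and column $j$ are joined by more than one edge, and pick one of these
edges. At most $2d_2^2$ edges meet a neighbor of $i$ or a neighbor of $j$. So
there is an edge $i'j'$ of the same color such that $j'$ is not adjacent to $i$
and $i'$ is not adjacent to $j$. Replace the two edges by edges $ij'$ and $i'j$
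of that color. This preserves all color degrees, creates two adjacent pairs and
destroys at most one, a contradiction. The multigraph is therefore simple. It
defines a coloring of cells of block $(2\varepsilon,2\varepsilon)$ that
completes all lines of type $2\varepsilon$.
\smallskip

We have built a chain. Step 1 colored all $1$-negative cells red, and Steps 1
and 2 colored all $2$-negative cells. By (a) and (c), every other red cell has
$e^1_{ij}=0$ and every other colored cell has $e^2_{ij}=0$. So the chain is
good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For a feasible solution of the $p$-P3AP let $A_\tau$ be the union of its last
$d_\tau$ permutations. This gives a chain. Every chain arises in this way, by
K\H{o}nig's theorem applied to $A_1$, to $A_2\setminus A_1$ and to the
complement of $A_2$. Let $U^\tau$ be the sum of the potentials $u^\tau$ over all
$2n$ lines. By~\eqref{eq:e} the cost of the solution is
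\[
-\sum_{\tau}\sum_{(i,j)\in A_\tau}a_ib_j
=\sum_\tau\Big(\sum_{(i,j)\in A_\tau}e^\tau_{ij}-d_\tau U^\tau\Big)
-\sum_\tau\sum_{(i,j)\in A_\tau}\alpha_i\beta_j .
\]
The last double sum has absolute value at most $8m^2n^2$. Put
\[
T=\sum_\tau\Big(\sum_{i,j=1}^n\min\{e^\tau_{ij},0\}-d_\tau U^\tau\Big).
\]
A good chain has cost at most $T+8m^2n^2$. All $e^\tau_{ij}$ are multiples of
$K$, so any other chain has cost at least $T+K-8m^2n^2=T+12m^2n^2$. By
Lemma~\ref{lem:good}, the optimal value decides the given instance.

Take $p=n=155m^4$ for (i), and $n=155m^4$, $p=d_2$ for (ii). For (iii) take
$n=\max\{155m^4,d_2^{\lceil1/\gamma\rceil}\}$, so that $p(n)\ge d_2$. In each
case all numbers are bounded by a polynomial in $m$.
\end{proof}

The number of different layers in (i) and (ii) cannot be lowered unless
$\mathrm P=\mathrm{NP}$. With equal layers the $p$-P3AP asks for a cheapest
$p$-factor, which is a flow problem. If $p=n$, and $d$ layers equal $M$ while
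the others equal $M'$, then the P3AP asks for a cheapest $d$-factor with respect
to $M-M'$.

By Observation~\ref{obs:shift} we may add $3a_ib_j$ to the costs in (i). So the
P3AP is also strongly NP-hard for positive costs $a_ib_jw'_k$ with
$w'_k\in\{1,2,3\}$. Unlike the axial problem, the planar problem with product
costs is thus hard in both directions of optimization.

\section{The structure of optimal solutions on layered Monge arrays}
\label{sec:struct}

Throughout this section we write $q=p-1$.

\subsection{Corner count result for the $p$-P3AP}

A cell $(i,j)$ of $\varphi$ with $j>i$ gives $h_\varphi(i,j-1)\ge1$. Conversely,
if $\varphi$ lies in the band $|i-j|\le2q$ and $r\le s$, then the cells counted
by $h_\varphi(r,s)$ lie in the rows $s-2q<i\le r$. The same holds with rows and
columns exchanged. So the band condition of~\cite{CKW14} is equivalent to
$h_\varphi(r,s)\le\max\{0,2q-|r-s|\}$ for all $r,s$.

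The next theorem contains this bound and halves its maximum. The proof extends
the exchange argument of~\cite{CKW14} from swaps of two cells to cycles of any
length.

\begin{theorem}\label{thm:corner}
Every instance of the $p$-P3AP with a layered Monge cost array has an optimal
solution such that, for all $k\in[p]$ and $r,s\in[n]$,
\[
h_{\varphi_k}(r,s)\le\min\big\{\,p-1,\ \max\{0,\,2p-2-|r-s|\}\,\big\}.
\]
\end{theorem}

\begin{proof}
Among the optimal solutions choose one that minimizes
$\sum_k\sum_{r,s}h_{\varphi_k}(r,s)$. Fix $\varphi=\varphi_k$ and $r,s$ with
$h:=h_\varphi(r,s)\ge1$. Let $B$ be the $q$-factor formed by the other
permutations, and put
\[
U=\{(i,j)\in\varphi: i\le r,\ j>s\},\qquad
V=\{(i,j)\in\varphi: i>r,\ j\le s\}.
\]
One of these sets has size $h$ and the other has size $h+|r-s|$. Form a
bipartite digraph with sides $U$ and $V$. For cells $(i,j)$ and $(i',j')$ on
opposite sides, it has an arc from $(i,j)$ to $(i',j')$ if $(i,j')\notin B$.

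Suppose that there is a directed cycle, with vertex set $Z$. Replace each
$(i,j)\in Z$ by $(i,j')$, where $(i',j')$ is its successor on the cycle. The set
$Z'$ of new cells occupies the same rows and columns as $Z$. We obtain a
permutation $\psi$ that avoids $B$.

Each pair $(r',s')$ divides the table into four quadrants by the conditions
$i\le r'$ and $j\le s'$. With respect to $(r,s)$, the set $Z$ lies in the upper
right and lower left quadrants, and $Z'$ lies in the other two. Let
$\Delta=h_\varphi(r',s')-h_\psi(r',s')$. Since $Z$ and $Z'$ occupy the same
lines, we have
\begin{align*}
\Delta&=|Z'\cap Q|-|Z\cap Q|&&\text{for the upper left and lower right
quadrants $Q$},\\
\Delta&=|Z\cap Q|-|Z'\cap Q|&&\text{for the other two quadrants $Q$}
\end{align*}
of $(r',s')$. At least one quadrant of $(r',s')$ is contained in the quadrant of
$(r,s)$ with the same name. For that quadrant the subtracted term is zero. Hence
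$\Delta\ge0$ always, and $\Delta=|Z\cap U|>0$ for $(r',s')=(r,s)$. By
Lemma~\ref{lem:parts}, replacing $\varphi$ by $\psi$ keeps the solution optimal.
This contradicts its choice.

So the digraph is acyclic. Order its vertices so that all arcs point forward,
and consider a vertex $(i,j)$. Each earlier vertex $(i',j')$ on the opposite
side satisfies $(i,j')\in B$, so there are at most $q$ of them. Each later one
satisfies $(i',j)\in B$, so there are at most $q$ of those as well. Applied to a
vertex of the side of size $h$, this gives $h+|r-s|\le2q$. Applied to the first
vertex of the order, it shows that one side has at most $q$ vertices. Hence
$h\le q$.
\end{proof}

\subsection{Example attaining the bound for every $p$}

A single product array shows that Theorem~\ref{thm:corner} is sharp for all
values of $|r-s|$ at once.

\begin{proposition}\label{prop:sharp}
For every $p\ge2$ there is a product array with $n=3q$ such that in every
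optimal solution $\varphi_1$ maps $[q]$ onto $\{2q+1,\ldots,3q\}$. In
particular, $h_{\varphi_1}(q,q+d)=\min\{q,2q-d\}$ for $0\le d\le2q$.
\end{proposition}

\begin{proof}
Split $[n]$ into three intervals of length $q$. On them let $a$ take the values
$0,1,3$ and let $b$ take the values $0,1,2$. Let $w_1=1$ and
$w_2=\cdots=w_p=7q$. We have to maximize $\sum_kw_kv(\varphi_k)$, where
$v(\varphi)=\sum_ia_ib_{\varphi(i)}$. By Lemma~\ref{lem:parts}, $v(\varphi)=7q$
if $\varphi$ preserves the three intervals, and $v(\varphi)\le7q-1$ otherwise.
So if one of $\varphi_2,\ldots,\varphi_p$ does not preserve them, the total is
at most $49q^3-7q+7q=49q^3$.

If all of $\varphi_2,\ldots,\varphi_p$ preserve the intervals, they fill the
three diagonal $q\times q$ blocks. Then, for some $z$, the permutation
$\varphi_1$ has $z$ cells in each of the blocks $(1,3),(2,1),(3,2)$ and $q-z$
cells in each of the other three off-diagonal blocks. Every
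$z\in\{0,\ldots,q\}$ is feasible, and the total is $49q^3+3z+2(q-z)$. Hence
every optimal solution has $z=q$.
\end{proof}

\subsection{Exact bandwidth for all $n$ and $p$}

Let $W(n,p)$ be the least integer $W$ such that every layered Monge instance of
size $n\times n\times p$ has an optimal solution within the band $|i-j|\le W$.
The worst-case bandwidth is then $2W(n,p)+1$. By the remark after
Observation~\ref{obs:shift}, its value is the same for Monge arrays.

\begin{theorem}\label{thm:band}
For all $2\le p\le n$ we have $W(n,p)=\min\{n-1,\,2p-2\}$, with the single
exception $W(4,2)=1$. For $n\ge2p-1$ the value is attained by a distribution
array whose density is a $0$-$1$ array with at most four ones.
\end{theorem}

\begin{proof}
The upper bound $\min\{n-1,2q\}$ is due to~\cite{CKW14}, and it also follows
from Theorem~\ref{thm:corner}. For the lower bounds we specify each layer as a
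sum of corner counts and exhibit a solution of cost zero. All these corner
counts then vanish in every optimal solution.
\smallskip

\emph{Case 1: $n\le2q$.} Layer $1$ has cost $\sum_{s=1}^{n-2}h(s+1,s)$, which
vanishes exactly when $\varphi_1(i)\ge i-1$ for all $i$. Every other layer has
cost $h(1,q)+h(n-q,n-1)$, which vanishes exactly when $\varphi_k(1)\le q$ and
$\varphi_k^{-1}(n)>n-q$. The cyclic shifts $\varphi_k(i)\equiv i+k-2\pmod n$
have cost zero.

In any solution of cost zero, $\varphi_2,\ldots,\varphi_p$ occupy the first $q$
cells of row $1$ and the last $q$ cells of column $n$. So
$z:=\varphi_1(1)\ge q+1$ and $\varphi_1^{-1}(n)\le n-q\le z$. The condition
$\varphi_1(i)\ge i-1$ forces the columns $1,\ldots,z-1$, one after another, to
be matched to the rows $2,\ldots,z$. Hence $\varphi_1^{-1}(n)=1$, and the cell
$(1,n)$ is used.
\smallskip

\emph{Case 2: $2q+1\le n\le4q-1$.} Write $n=2q+x+y-1$ with $x,y\in[q]$. Split
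the rows into consecutive intervals $I_1,\ldots,I_4$ of lengths $x,q,y-1,q$.
Split the columns into consecutive intervals $J_1,\ldots,J_4$ of lengths
$q,x-1,q,y$. Layer $1$ has cost $h(x+q,q)$, and every other layer has cost
\[
h(x+q,q)+h(x,q)+h(n-q,n-y).
\]
By~\eqref{eq:density} these costs come from a density with three ones. The three
terms vanish exactly when, respectively,
\[
\varphi^{-1}(J_1)\subseteq I_1\cup I_2,\qquad
\varphi(I_1)\subseteq J_1,\qquad
\varphi^{-1}(J_4)\subseteq I_4 .
\]

For a solution of cost zero, let $\varphi_1$ map $I_1\setminus\{x\}$ onto $J_2$,
$I_2$ onto $J_1$, $\{x\}\cup I_3$ onto $J_4$, and $I_4$ onto $J_3$. Let $B$
consist of
\begin{itemize}
\item all cells of the four rectangles $I_l\times J_l$,
\item a $1$-factor of the square $I_2\times J_3$,
\item a $(q-x)$-factor of the square $I_2\times J_1$ and a $(q-y)$-factor of the
square $I_4\times J_3$, both avoiding $\varphi_1$.
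\end{itemize}
The last two factors exist because $x,y\ge1$. The set $B$ has $q$ cells in every
line and avoids $\varphi_1$. Splitting it into $\varphi_2,\ldots,\varphi_p$
gives cost zero.

In any solution of cost zero, $\varphi_2,\ldots,\varphi_p$ fill
$I_1\times J_1$ and $I_4\times J_4$. It follows that
$\varphi_1^{-1}(J_1)=I_2$, and then that
$\varphi_1^{-1}(J_4)\subseteq I_1\cup I_3$. Since $|I_3|<|J_4|$, some cell
$(i,j)$ of $\varphi_1$ lies in $I_1\times J_4$. It satisfies
$j-i\ge(2q+x)-x=2q$.
\smallskip

\emph{Case 3: $n\ge3q+2$.} Take the costs of Case 2 for the order $n_0=2q+1$,
and add $h(n_0,n_0)$ to every layer. This adds a fourth one to the density. A
solution has cost zero exactly when it consists of a solution of cost zero on
$[n_0]$ and any feasible solution on the remaining indices. The latter exists
because $n-n_0\ge p$. So the conclusion of Case 2 carries over.
\smallskip

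These cases cover all $n$ if $q\ge2$, and all $n\ne4$ if $q=1$.
\smallskip

\emph{Case 4: $(n,p)=(4,2)$.} In an optimal solution, some $\varphi_k$ moves $1$
and some $\varphi_l$ moves $4$. Thus $h_{\varphi_k}(1,1)=h_{\varphi_l}(3,3)=1$.
Start from two identity permutations. Exchange $1$ and $2$ in the $k$-th, and
exchange $3$ and $4$ in the $l$-th. The resulting permutations are disjoint, and
their only nonzero corner counts are the two just named. By
Lemma~\ref{lem:parts} they are optimal, so $W(4,2)\le1$. Every instance attains
this value, since two disjoint permutations cannot both lie on the diagonal.
\end{proof}

\section{A dynamic programming algorithm for arrays with few different layers}
\label{sec:alg}

By Theorem~\ref{thm:hard}, a bounded number of different layers does not lead to
a polynomial algorithm unless $\mathrm P=\mathrm{NP}$. It does improve the
dependence on $p$. The dynamic program of~\cite{CKW14} records which layers have
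used each column. Among equal layers it suffices to record how many have done
so.

\begin{proposition}\label{prop:dp}
The $p$-P3AP on a layered Monge array with $t$ different layers can be solved
with $(1+p/t)^{t(4p-2)}\,p^{O(1)}\,n$ arithmetic operations.
\end{proposition}

\begin{proof}
We may restrict attention to the band $|i-j|\le2p-2$. Group the layers that
agree on the band, which takes $O(p^3n)$ operations. Let the groups have sizes
$p_1,\ldots,p_t$, allowing empty groups. By K\H{o}nig's theorem it suffices to
find, at minimum total cost, pairwise disjoint factors of degrees
$p_1,\ldots,p_t$ in the band.

Scan the at most $(4p-3)n$ cells of the band row by row. Assign each cell to a
group or leave it empty. Call a line \emph{open} if some but not all of its band
cells have been scanned. Every open column has a band cell in the current row,
so at most $4p-3$ columns and one row are open. A state records, for each open
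line and each group $l$, the number of cells assigned so far. We discard a state
if such a number exceeds $p_l$, or if a line is finished with a count different
from $p_l$.

Partial solutions with the same state have the same completions. So we keep only
a cheapest one, stored by its cost and a pointer to its predecessor. By the
inequality of arithmetic and geometric means, each step has at most
\[
\prod_{l=1}^t(p_l+1)^{4p-2}\le(1+p/t)^{t(4p-2)}
\]
states. Each state has at most $t+1$ successors. Finally, a $d$-regular
bipartite graph with $E$ edges can be split into perfect matchings in time
$O(dE)$~\cite{S98}. This turns the optimal factors into permutations in time
$O(p^2n)$.
\end{proof}

The bound is $2^{o(p^2)}n$ whenever $t=o(p)$, and $2^{O(p\log p)}n$ on the
NP-hard classes of Theorem~\ref{thm:hard}. When $t$ is of order $p$, it does not
improve on~\cite{CKW14}.

\end{document}
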